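# AN ADAPTIVE REPLICA FORMULA: EXACT BAYES-OPTIMAL REGRET WITH RANKS, DUELS AND VALUES IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ranking surrogates can outperform value regression in high-dimensional Bayesian optimization (BO). A recent explanation compares particular estimators on independent data, whereas BO chooses its own data. We analyze the full adaptive loop for single-index objectives, with Gaussian candidate pools and a budget proportional to the dimension $d$. Our main theorem is a scalar variational principle that the posterior error obeys under *every* acquisition policy. It extends the replica formula for generalized linear models to adaptively selected data, and reduces Bayes-optimal reward to a deterministic control problem. We solve two cases. A learner that sees only the ordering of its noisy evaluations has the same asymptotic regret as one that sees the values and knows the link. For isolated duels from large pools, comparing the two best predicted candidates is optimal. Without noise, its squared error after $\alpha d$ duels is within an absolute factor of the Shannon bound $4^{-\alpha}$.

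## 1 INTRODUCTION

A common implementation of BO draws a random candidate pool, scores it with a surrogate, and evaluates the most promising points. When the number of evaluations $n$ is comparable to the dimension $d$, the surrogate remains inaccurate throughout the run. Regret is then linear in $n$, and methods are distinguished by its coefficient.

Order-Preserving Bayesian Optimization (OPBO; Anonymous, 2027) trains the surrogate on the ordering of the observations. In a Gaussian single-index model, that paper finds a crossover: one gradient step on a ranking loss beats least squares when the link is nonlinear enough or $d/n$ is large enough. The result assumes independent training data, and the adaptive loop is left open. It also leaves open whether the losses of ranking come from the estimator or from discarding the values.

Answering these questions requires the best performance achievable by any policy. For independent data, the Bayes error is given by the replica formula, proved by Barbier et al. (2019). For adaptive data, non-rigorous replica calculations for particular query rules go back to Seung et al. (1992). Singhvi et al. (2026) recently obtained exact Bayes regret for Gaussian linear bandits, where the posterior is Gaussian. Ranks, duels and non-Gaussian priors all destroy that structure.

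We prove a replica formula for adaptive selection (Theorem 5). The selected points enter it only through their predicted scores and the posterior error at the time of selection. This yields matching upper and lower bounds on Bayes reward for general product priors and finite feedback channels (Theorem 7). We then show that the ordering of all evaluations is worth as much as their values, so the crossover disappears for optimal procedures (Theorem 8). Finally, we determine the exact cost of retaining only the outcome of each duel (Theorem 9).

## 2 METHOD

### 2.1 Adaptive Framework

The unknown $w\in\mathbb R^d$ has independent coordinates with a known law $P_0$ of mean zero, variance one and finite fourth moment. The latent score of $x$ is $x^\top w/\sqrt d$, and larger scores are better. The batch size $b$ is fixed, while the pool size $N\ge\max\{b,2\}$ may depend on $d$. Throughout, $Z,Z',Z_i$ are independent standard Gaussians, and logarithms are natural.

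**Algorithm 1** Candidate-pool optimization

> **for** $t=1,\dots,n=\lfloor\alpha d\rfloor$ **do**
> 1. Draw $N$ independent candidates from $\mathcal N(0,I_d)$.
> 2. Select $b$ distinct candidates, forming the rows of $X_t$.
> 3. Receive feedback on $z_t=X_tw/\sqrt d\in\mathbb R^b$.

A *policy* is any measurable, possibly randomized, rule for step 2. The *selection regret* of a round is the best score in the pool minus the best selected score. We write $\kappa_N$ for the expected maximum of $N$ independent standard normal variables.

### 2.2 Feedback

A *channel* returns $Y_t\sim P(\cdot\mid z_t)$ in a finite set $\mathcal Y$. Put $L=\log|\mathcal Y|$. Real values and cumulative ranks are treated in Section 4.1.

**Definition 1 (Regular and Informative Channels).** Let $\rho_r(z)$ be the largest oscillation of any $P(y\mid\cdot)$ on the ball of radius $r$ around $z$. The channel is *regular* if, for every $\tau>0$,
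$$\lim_{r\downarrow0}\ \sup_\omega\ \mathbb E\rho_r(\omega+\sqrt\tau Z)=0.$$
It is *informative* if $\mathbb E[Z\mid Y]$ is not almost surely zero when $Y\sim P(\cdot\mid Z)$.

We assume regularity. It holds for thresholds, duels, best-item choices and rankings within a batch, with any independent additive noise or none.

### 2.3 Surrogate Model

Let $\mathcal D_t$ be everything the learner has seen after round $t$. Let $m_t$ and $C_t$ be the posterior mean and covariance of $w$. The posterior error and the predicted scores are
$$V_t=\min\{1,\operatorname{tr}C_t/d\},\qquad \omega_t=X_tm_{t-1}/\sqrt d.$$
The *greedy* policy selects the $b$ candidates with the largest predicted scores.

We work in either of two regimes.

- **Log-concave regime.** The prior is Gaussian, each $P(y\mid\cdot)$ is log-concave, and $\log N=o(d)$.
- **General regime.** The prior and channel are unrestricted beyond the assumptions above, and $\log N=o(\sqrt d)$. The history includes a *hint* of rate $\delta_d\to0$.

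A hint of rate $\delta$ is the path $u\mapsto uw+B_u$, for an independent Brownian motion $B$, revealed up to $u=\delta(1+t/d)$ after round $t\ge0$. With vanishing rate it carries $o(d)$ nats. Our statements about optimal reward and regret concern learners *without* hints, as the next result permits.

**Proposition 2 (Simulating the Hint).** *Let the channel be informative, $\delta_d\to0$ and $\eta>0$. From $\eta d$ passive rounds, which select the first $b$ candidates, a learner can construct a path whose joint law with $w$ is within $o(1)$ in total variation of that of the hint.*

## 3 THEORETICAL ANALYSIS

We first measure the information in one round, then combine the rounds, and finally optimize over policies.

### 3.1 What One Round Reveals

The prior enters through
$$i(\lambda)=I(w_1;\sqrt\lambda\,w_1+Z),\qquad A(v)=\sup_{\lambda\ge0}\{i(\lambda)-\lambda v/2\},\quad v\in[0,1].$$
For the Gaussian prior, $A(v)=\frac12(v-1-\log v)$.

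**Definition 3 (Residual Information).** For $0\le v\le V\le1$, let $\omega'=\omega+\sqrt{V-v}\,Z$, $z=\omega'+\sqrt v\,Z'$ and $Y\sim P(\cdot\mid z)$. Define
$$\mathcal I(v;\omega,V)=I(z;Y\mid\omega'),$$
and set $\mathcal I(v;\omega,V)=\mathcal I(V;\omega,V)$ for $v>V$.

A batch is selected when the error is $V$ and its predicted scores are $\omega$. The residual information is what its feedback would still teach an observer whose error is only $v$.

**Proposition 4 (Shape of the Residual Information).** *The function $v\mapsto\mathcal I(v;\omega,V)$ is concave, nondecreasing and takes values in $[0,L]$. For every $\tau>0$, it tends to zero as $v\downarrow0$, uniformly over $\omega$ and $V\ge\tau$. With $p_v(y\mid\omega)=\mathbb EP(y\mid\omega+\sqrt vZ)$, for $0<v<V$,*
$$\partial_v\mathcal I(v;\omega,V)=\frac12\,\mathbb E\sum_y\frac{\|\nabla p_v(y\mid\omega')\|^2}{p_v(y\mid\omega')}.\tag{1}$$

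### 3.2 The Learning Curve of an Arbitrary Policy

Define the random potential
$$\Psi_t(v)=A(v)+\frac1d\sum_{r=1}^t\mathcal I(v;\omega_r,V_{r-1}).\tag{2}$$

**Theorem 5 (Adaptive Replica Formula).** *Fix $\alpha>0$. In the log-concave regime, and in the general regime for a suitable $\delta_d\to0$ that does not depend on the policy,*
$$\frac1d\sum_{t=1}^{n}\mathbb E\min_{v\in[0,1]}\Big\{|V_t-v|+\Psi_t(v)-\min\Psi_t\Big\}\longrightarrow0,\tag{3}$$
$$\frac1dI(w;\mathcal D_n)-\mathbb E\min\Psi_n\longrightarrow0.\tag{4}$$
*Both limits are uniform over policies.*

Thus the posterior error asymptotically minimizes the potential built from its own past. The statement is pathwise: the policy may be discontinuous, and its learning curve may remain random in the limit. For passive selection, the formula reduces to minimizing $A(v)+\alpha\mathcal I(v;0,1)$, which is the replica formula for independent data.

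### 3.3 From Learning Curves to Optimal Reward

Fix $N$. Let $\mathcal S_N$ be the set of laws of $(G_{J_1},\dots,G_{J_b})$, where $G\sim\mathcal N(0,I_N)$ and the distinct indices $J_i$ may be coupled arbitrarily with $G$.

**Definition 6 (Admissible Plan).** A plan on $[0,\alpha]$ consists of a nonincreasing path $V(s)\in[0,1]$ and a measurable path $\nu_s\in\mathcal S_N$. It is *admissible* if, for almost every $s$,
$$V(s)\in\arg\min_{v\in[0,1]}\Big\{A(v)+\int_0^s\mathbb E_{g\sim\nu_r}\,\mathcal I\big(v;\sqrt{1-V(r)}\,g,V(r)\big)\,dr\Big\}.\tag{5}$$

Let $R:\mathbb R^b\to\mathbb R$ be a Lipschitz reward, and let $\beta\ge0$ weight the alignment of a final unit vector $\hat u$. The Bayes value, over policies without hints, is
$$W_d(\alpha)=\sup\ \mathbb E\Big[\frac1d\sum_{t=1}^nR(z_t)+\beta\,\frac{\hat u^\top w}{\sqrt d}\Big].$$

**Theorem 7 (Exact Bayes Value).** *For any prior $P_0$ as above, any regular informative channel and fixed $N$, the value $W_d(\alpha)$ converges to*
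$$W(\alpha)=\sup_{\text{admissible}}\Big\{\int_0^\alpha\mathbb E_{g\sim\nu_s,Z}\,R\big(\sqrt{1-V(s)}\,g+\sqrt{V(s)}\,Z\big)\,ds+\beta\sqrt{1-V(\alpha-)}\Big\}.\tag{6}$$
*This holds for every $\alpha>0$ if $\beta=0$, and for all but countably many $\alpha$ otherwise.*

With $R(z)=\max_jz_j$ and $\beta=0$, the minimal cumulative selection regret is $d\{\alpha\kappa_N-W(\alpha)+o(1)\}$. With $R=0$, the theorem gives the optimal accuracy of active learning from fresh pools.

## 4 ORDER VERSUS VALUE

### 4.1 Cumulative Ranks

Let $b=1$ and $S_t=z_t+\varepsilon_t$. The noises are independent, with a known common density of finite variance and finite differential entropy. As in OPBO, the objective reports $h(S_t)$ for a strictly increasing link $h$. We compare two learners.

- With *value feedback*, the learner knows $h$ and hence sees $S_t$.
- With *rank feedback*, it sees only the ordering of $S_1,\dots,S_t$.

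Here the log-concave regime requires a log-concave noise density. Let $j(v)=I(Z;\sqrt vZ+\varepsilon)$, and let $V_\star(s)$ be the smallest minimizer of $A+sj$.

**Theorem 8 (Ranks Match Values in the Adaptive Loop).** *In either regime, with a suitable $\delta_d\to0$ in the general one, both kinds of feedback satisfy*
$$\frac1d\sum_{t=1}^n\mathbb E\,|V_t-V_\star(t/d)|\longrightarrow0\tag{7}$$
*uniformly over policies. For both, the minimal expected cumulative selection regret without hints is*
$$\kappa_Nd\,\Big\{\int_0^\alpha\big(1-\sqrt{1-V_\star(s)}\big)\,ds+o(1)\Big\}.\tag{8}$$
*Greedy selection attains it, using a simulated hint in the general regime.*

Neither the values nor knowledge of the link improves leading-order regret. No acquisition function speeds up learning either. In the log-concave regime this holds for all subexponential pools.

For a Gaussian prior and $\mathcal N(0,\sigma^2)$ noise, $V_\star(\alpha)$ is the positive root of $v^2+(\alpha+\sigma^2-1)v=\sigma^2$. At $\sigma=0.5$ and $d/n=0.5$, the posterior mean given ranks has alignment $\sqrt{1-V_\star}\approx0.908$. The formulas of Anonymous (2027) give $0.777$ for the one-step pairwise direction, and $0.894$ for least squares under its most favorable link.

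### 4.2 Duels

Order does have a cost when evaluations from different rounds cannot be compared. Take the Gaussian prior, $b=2$ and $Y_t=\mathbf 1\{z_{t,1}+\varepsilon_{t,1}>z_{t,2}+\varepsilon_{t,2}\}$, with independent $\mathcal N(0,\sigma^2)$ noises and $\sigma\ge0$. Let $\varphi,\Phi$ be the standard normal density and distribution function, and put $f(u)=\varphi(u)^2/\{\Phi(u)\Phi(-u)\}$.

**Theorem 9 (Optimal Learning from Duels).** *Let $N\to\infty$ with $\log N=o(d)$. Under greedy selection, $\mathbb EV_{\lfloor\alpha d\rfloor}\to V_\circ(\alpha)$ for every $\alpha$, where $V_\circ$ is continuous and satisfies*
$$\frac{1-V_\circ(\alpha)}{V_\circ(\alpha)}=\frac1{V_\circ(\alpha)+\sigma^2}\int_0^\alpha\mathbb Ef\Big(Z\sqrt{\frac{V_\circ(s)-V_\circ(\alpha)}{V_\circ(\alpha)+\sigma^2}}\Big)\,ds.\tag{9}$$
*Every sequence of policies has $\liminf\mathbb EV_{\lfloor\alpha d\rfloor}\ge V_\circ(\alpha)$. The minimal regret is (8) with $V_\circ$ in place of $V_\star$, and greedy selection attains it. If $\sigma=0$, then for an absolute constant $C$,*
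$$4^{-\alpha}\le V_\circ(\alpha)\le C\,4^{-\alpha}.\tag{10}$$

The lower bound in (10) applies to any $\alpha d$ binary questions about $w$. Greedy duels among random candidates therefore come within a constant factor of the best possible code.

## 5 CONCLUSION

In the proportional regime, adaptive selection from Gaussian pools obeys a scalar variational principle, which determines the optimal Bayes reward. For the noisy model behind OPBO, a learner that keeps the ordering of all its evaluations loses nothing to leading order. The reported crossover is a property of the estimators being compared. A real loss appears when comparisons are confined to a round, and for duels we have computed it.

**AI use statement.** This paper was written by an AI system. It contains no experiments, and its proofs have not been machine-checked.

## A RELATED WORK

For independent designs, Reeves & Pfister (2019) and Barbier et al. (2019) prove replica formulas. We borrow from the former the use of the chain rule together with Gaussian approximation of projections (Diaconis & Freedman, 1984). The Hamilton–Jacobi viewpoint is due to Mourrat (2021), and Chen & Xia (2023) apply it to generalized linear models. Controlling posterior covariance by weak Gaussian observations follows Eldan (2020) and El Alaoui & Montanari (2022). Adaptivity requires three further steps: an approximation valid for the *selected* candidates, a pathwise equation driven by the learner's past, and a policy that realizes any admissible plan.

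Kinzel & Ruján (1990), Seung et al. (1992) and Cui et al. (2020) study example selection by methods of statistical physics. Freund et al. (1997) prove exponential error decay for query by committee, without an exact learning curve. The closest rigorous work is Singhvi et al. (2026). The case of Theorem 8 with value feedback, Gaussian prior, Gaussian noise and a fixed pool should be credited to them.

Bastani et al. (2021) show that diverse contexts can make greedy selection rate-optimal. Ma & Cai (2025) and Arya & Ong (2026) give regret rates with unknown monotone links. Bickel & Ritov (1997) study the information in ranks for transformation models of fixed dimension. These works do not address exact constants when $n$ is proportional to $d$.

## B PROOFS

All limits are taken along an arbitrary sequence of policies, which gives uniformity. We omit integer parts. For matrices, $\|\cdot\|$ is the operator norm.

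### B.1 Proof of Proposition 2

Choose $y$ and $k$ with $c(1)\ne0$, where
$$c(s)=\mathbb E[Z_kP(y\mid sZ)]\big/\sqrt{\mathbb EP(y\mid sZ)}$$
and $Z_k$ is the $k$-th coordinate of $Z$. This function is smooth for $s>0$. Sum the $k$-th selected candidates over the rounds with $Y_t=y$, and divide by the square root of their number. Call the result $T$.

Components orthogonal to $w$ do not affect the feedback, so that part of $T$ is standard Gaussian. Since $\|w\|=\sqrt d+O_P(1)$, the component along $w$ is
$$\sqrt{\eta d}\,c(\|w\|/\sqrt d)+O_P(1)=\sqrt\eta\,c(1)\|w\|+O_P(1).$$
Hence $T=\sqrt\eta\,c(1)w+g+e$, with $g$ standard Gaussian and independent of $w$, and $\|e\|=O_P(1)$.

Put $\lambda_d=\delta_d(1+\alpha)$ and $\theta=\sqrt{\lambda_d/\eta}/c(1)\to0$. Form $\theta T+\sqrt{1-\theta^2}g'$ with a fresh standard Gaussian $g'$. Given everything except $g'$, deleting the shift $\theta e$ changes its law by $o_P(1)$ in total variation. What remains is $\sqrt{\lambda_d}\,w$ plus standard Gaussian noise. Multiplying by $\sqrt{\lambda_d}$ gives the endpoint of the hint, and a Brownian bridge supplies the rest. □

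### B.2 Proof of Proposition 4

Let $e(v,\omega)$ be the entropy of $p_v(\cdot\mid\omega)$. For $v\le V$,
$$\mathcal I(v;\omega,V)=\mathbb Ee(v,\omega')-\mathbb Ee(0,z).\tag{11}$$
The derivative of the first term is $\mathbb E(\partial_v-\frac12\Delta)e(v,\omega')$. The heat equation $\partial_vp_v=\frac12\Delta p_v$ gives (1).

For $v_1<v_2$, the function $p_{v_2}$ is a Gaussian average of $p_{v_1}$. Joint convexity of $(a,p)\mapsto\|a\|^2/p$ shows that (1) is nonincreasing in $v$. Finally, resampling $z$ given $\omega'$ gives
$$\mathbb E|p_v(y\mid\omega')-P(y\mid z)|\le\mathbb E\rho_r(z)+\mathbb P(\sqrt{2v}\|Z\|>r).$$
Regularity and uniform continuity of entropy give the claim as $v\downarrow0$. □

### B.3 Scores of Selected Candidates

Assume the log-concave regime, or the general regime with a *fixed* hint rate $\delta>0$. The feedback may be a channel, values or ranks.

Introduce an observer who also sees $U^\lambda=(uw+B'_u)_{u\le\lambda}$, for a new Brownian motion $B'$. The policy never sees $U$. Write $m_t^\lambda,C_t^\lambda,V_t^\lambda,\omega_t^\lambda$ for the observer's quantities. Let $\mathcal G_t$ consist of $\mathcal D_{t-1}$, the pool of round $t$ and the selection.

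A *typical* $t$ is uniform on $\{1,\dots,n\}$, and a *typical* $\lambda$ is uniform on a fixed bounded interval. When these appear, probabilities and expectations include their averaging.

**Lemma 10 (Posterior Covariance).**

*(a) For every $t$, $\int_0^\infty\mathbb E\|C_t^\lambda\|_F^2\,d\lambda\le d$.*

*(b) For typical $t$, $\mathbb E\|C_{t-1}\|\log(Nd)/d\to0$.*

*(c) For typical $t$ and fixed $\lambda$, $\mathbb E\operatorname{tr}(C_t-C_t^\lambda)/d\le C\lambda+o(1)$, where $C=C(\alpha,\delta)$.*

*Proof.* Part (a) follows from the standard identity $\partial_\lambda\mathbb E\operatorname{tr}C_t^\lambda=-\mathbb E\|C_t^\lambda\|_F^2$.

In the log-concave regime the likelihood is log-concave in $w$. For ranks this follows from Prékopa's theorem, since an ordering is a convex cone. The Brascamp–Lieb (1976) inequality gives $C_t^\lambda\preceq I$. This proves (b), and the identity above proves (c).

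In the general regime, each round supplies a Gaussian observation of precision $a=\delta/d$. Its best linear use reduces squared error by $\operatorname{tr}[aC_t^2(I+aC_t)^{-1}]$. Therefore
$$\sum_{t<n}\mathbb E\frac{a\|C_t\|^2}{1+a\|C_t\|}\le d.$$
Jensen's inequality and $\mathbb E\|C_t\|\le d$ show that the average of $\mathbb E\|C_t\|$ is $O(\sqrt d)$, proving (b).

The next $k=\lceil\lambda d/\delta\rceil$ hint increments contain a copy of $U^\lambda$. Hence $\mathbb E\operatorname{tr}C_t^\lambda\ge\mathbb E\operatorname{tr}C_{t+k}$, with the policy continued arbitrarily after round $n$. Telescoping proves (c). □

Since $\|w\|^2/d\to1$ in $L^1$, we always have $V_t^\lambda=1-\|m_t^\lambda\|^2/d+o_P(1)$. Suppose that $\|C_t^\lambda\|=o_P(d)$. By Lemma 10, this holds for typical $\lambda$ and any $t$, and for $\lambda=0$ and typical $t$.

Let $(m',V')$ be either $(w,0)$ or $(m_{t'}^{\lambda'},V_{t'}^{\lambda'})$ with $t'\ge t$ and $\lambda'\ge\lambda$. Given $(\mathcal D_t,U^\lambda)$, the vector $m'-m_t^\lambda$ has second-moment matrix at most $C_t^\lambda$. Its inner product with any $(\mathcal D_t,U^\lambda)$-measurable vector of norm $O_P(\sqrt d)$ is thus $o_P(d)$. Consequently,
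$$\|m'-m_t^\lambda\|^2/d=V_t^\lambda-V'+o_P(1).\tag{12}$$

In particular, the errors are asymptotically nonincreasing in both indices. This makes the random functions $\lambda\mapsto V_t^\lambda$ and $s\mapsto V_{sd}$ tight in $L^1_{\rm loc}$, with nonincreasing limits. Indeed, each dominates its forward moving average of width $\eta$, up to $o_P(1)$ in $L^1$. Their integrals differ by $O(\eta)$, and the moving averages lie in a compact set.

Fix a round $t$ and drop the subscript $t-1$. Let $w'$ be an independent posterior sample given $(\mathcal D_{t-1},U^\lambda)$, and put
$$u_0=m^\lambda-m,\qquad u_1=w-m^\lambda,\qquad u_2=w'-m^\lambda.$$

**Lemma 11 (Gaussian Approximation After Selection).** *Let $t$ be typical, and let $\lambda$ be typical or zero. Let $\Theta_k$, $k\le d^2$, be $[-1,1]$-valued functions of $w$, $U$ and all randomness before round $t$. The bounded-Lipschitz distance between*
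$$\operatorname{Law}\big(\Theta_k,V^\lambda,(X_tu_i/\sqrt d)_{i=0,1,2}\mid\mathcal G_t\big)$$
*and*
$$\operatorname{Law}\big(\Theta_k,V^\lambda,\sqrt{(V-V^\lambda)_+}\,Z_0,\sqrt{V^\lambda}Z_1,\sqrt{V^\lambda}Z_2\mid\mathcal D_{t-1}\big),$$
*maximized over $k$, is $o_P(1)$. Also, $\mathbb E\|z_t-\omega_t\|^2=O(1)$.*

*Proof.* Condition on $\mathcal D_{t-1}$. The pool and selection are independent of $(\Theta_k,V^\lambda,u_0,u_1,u_2)$. Let $\mu_X$ be the first law with a deterministic matrix $X$ in place of $X_t$. Let $\bar\mu$ be its average over standard Gaussian $X$. Since $\mathbb E[u_iu_i^\top\mid\mathcal D_{t-1}]\preceq C$,
$$d_{\rm BL}(\mu_X,\mu_{X'})\le\sqrt{3\|C\|/d}\;\|X-X'\|_F.$$

By the Gaussian Poincaré inequality, the integral of each test function against $\mu_X$ has variance at most $3\|C\|/d$. The second moment of $\bar\mu$ is $O_P(1)$, and the test functions are totally bounded on compact sets. Thus $\mathbb E_Xd_{\rm BL}(\mu_X,\bar\mu)=o_P(1)$, uniformly in $k$.

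Now apply Gaussian concentration and a union bound over $k$ and the at most $N^b$ batches. The largest distance exceeds this bound by $O_P(\sqrt{\|C\|\log(Nd)/d})=o_P(1)$. This covers whichever batch the policy selects.

Under $\bar\mu$, each row of projections is conditionally Gaussian with covariance $(u_i^\top u_j/d)_{i,j}$. Equation (12) identifies the diagonal. The argument preceding (12) gives $u_0^\top u_i=o_P(d)$ for $i=1,2$. Also $u_1^\top u_2=o_P(d)$, because its conditional second moment is $\|C^\lambda\|_F^2$. This identifies $\bar\mu$ up to $o_P(1)$.

Finally, $X\mapsto\|XC^{1/2}\|_F/\sqrt d$ is $\sqrt{\|C\|/d}$-Lipschitz, with mean square $b\operatorname{tr}C/d$. Concentration and a union bound give $\mathbb E\|z_t-\omega_t\|^2\le2b+o(1)$. □

Equation (12) and Lemma 11 use only parts (a) and (b) of Lemma 10. They remain valid when $\delta_d\to0$ slowly enough.

### B.4 Two Deterministic Lemmas

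The first lemma is a version of Hopf's formula (Bardi & Evans, 1984) for Hamiltonians that may vary irregularly in time.

**Lemma 12 (Hopf Formula).** *Let $K_0(v)=\delta v/2$. For $s<s'$, suppose $D=K_{s'}-K_s$ is concave and nondecreasing on $[0,1]$, with $0\le D(v)\le(s'-s)\varpi(v)$. Here $\varpi$ is bounded and nondecreasing, with $\varpi(0)=\varpi(0+)=0$.*

*Let $F(s,\cdot)$ be continuous and concave on $[0,\infty)$, with right derivative $V(s,\cdot)/2\in[0,1/2]$ and $F(0,\lambda)=i(\lambda+\delta)$. Suppose that, for all rational $s<s'$ and all $\lambda$,*
$$D(V(s',\lambda))\le F(s',\lambda)-F(s,\lambda)\le D(V(s,\lambda)).\tag{13}$$
*Then, for rational $s$,*
$$F(s,\lambda)=G(s,\lambda):=\min_{v\in[0,1]}\{A(v)+K_s(v)+\lambda v/2\}.$$

*Proof.* At $s=0$ this is concave duality, since $i$ is concave with slope in $[0,1/2]$ (Guo et al., 2005). Divide $[0,s]$ into $k$ equal intervals, with endpoints $s_l$ and increments $D_l$.

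*Upper bound.* Fix $v>0$. Let $r_l/2$ be the left derivative of $D_l$ at $v$, so that $0\le r_l=O(1/k)$. Concavity and the right inequality in (13) give
$$F(s_l,\lambda)\le F(s_{l-1},\lambda+r_l)+D_l(v)-r_lv/2+e_l(\lambda),$$
where $e_l(\lambda)=\frac{r_l}2\{V(s_{l-1},\lambda)-V(s_{l-1},\lambda+r_l)\}\ge0$. We have $\int_0^\infty e_l\le r_l^2/2$.

Iterate, and use $i(x)\le A(v)+xv/2$. This bounds $F(s,\lambda)$ by $A(v)+K_s(v)+\lambda v/2$, plus an error of integral $O(1/k)$. Let $k\to\infty$. The case $v=0$ follows by continuity.

*Lower bound.* Let $G^\eta(s,\lambda)=\eta^{-1}\int_0^\eta G(s,\lambda+u)\,du$ and $g=2\partial_\lambda G^\eta$. Then $g$ is an average of minimizers, and it is $O(1/\eta)$-Lipschitz in $s$. Use the minimizers at time $s_{l-1}$ as competitors at time $s_l$. Jensen's inequality gives
$$G^\eta(s_l,\lambda)-G^\eta(s_{l-1},\lambda)\le D_l(g(s_{l-1},\lambda)).$$

Let $M_l=\min_{\lambda\ge0}\{F(s_l,\lambda)-G^\eta(s_l,\lambda)+\eta\lambda/2\}$. The minimum is attained because $F-G^\eta$ is bounded. At a minimizer, the right derivative is nonnegative, so $V(s_l,\lambda)\ge g(s_l,\lambda)-\eta$. The left inequality in (13) and subadditivity of $D_l$ give
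$$M_l-M_{l-1}\ge D_l(V(s_l,\lambda))-D_l(g(s_{l-1},\lambda))\ge-\frac sk\,\varpi(2\eta)$$
for large $k$. Since $M_0\ge-\eta/2$, we obtain $M_k\ge-\eta/2-s\varpi(2\eta)$. Let $\eta\downarrow0$. □

**Lemma 13 (A Head Start Is Preserved).** *Let $V,\tilde V$ be nonincreasing paths in $[0,1]$ that minimize $A+K_s$ and $A+\tilde K_s$, respectively, for almost every $s$. Assume that:*

*(i) For $r<s$, the function $K_s-K_r$ is nondecreasing, and $\tilde K_s-\tilde K_r$ is concave with values in $[0,L(s-r)]$.*

*(ii) There is $c>0$ such that, whenever $V\le\tilde V$ almost everywhere on $[0,r]$ with $r\ge0$, the function $K_r-\tilde K_r$ has slope at least $c$ on $[0,V(r+)]$.*

*Then $V\le\tilde V$ almost everywhere.*

*Proof.* Let $r$ be the last time up to which the conclusion holds. If $r$ is not the endpoint, there are times $s\downarrow r$ at which both paths are minimizers and $u=\tilde V(s)<v=V(s)$. Adding the two minimality inequalities gives
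$$K_s(v)-K_s(u)\le\tilde K_s(v)-\tilde K_s(u).$$
With $\tilde D=\tilde K_s-\tilde K_r$, assumptions (i) and (ii) imply
$$c(v-u)\le\tilde D(v)-\tilde D(u)\le L(s-r)(v-u)/v.$$
Thus $V(s)\le L(s-r)/c$ along this sequence. Monotonicity forces $V=0$ after $r$, which contradicts $v>u\ge0$. □

### B.5 Proof of Theorem 5

Take $\delta=0$ in the log-concave regime, and first fix $\delta>0$ in the general regime. Consider the density of the posterior given $(\mathcal D_t,U^\lambda)$ with respect to the prior. Let $F_d(t,\lambda)$ be $1/d$ times its logarithm at the true $w$. Then $\mathbb EF_d(t,0)=I(w;\mathcal D_t)/d$, and $F_d(0,\lambda)\to i(\lambda+\delta)$ by the law of large numbers.

**Increments in $\lambda$.** Girsanov's theorem gives the pointwise information identity (Venkat & Weissman, 2012)
$$d\{F_d(t,\lambda)-F_d(t,0)\}=\int_0^\lambda(w-m_t^u)^\top dB'_u+\frac12\int_0^\lambda\|w-m_t^u\|^2du.$$
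The stochastic integral has variance at most $\lambda d$. By (12) and uniform integrability,
$$F_d(t,\lambda)-F_d(t,0)=\frac12\int_0^\lambda V_t^u\,du+o_P(1).\tag{14}$$

**Increments in time.** We claim that, for fixed $s<s'$, fixed $\tau>0$, and $\lambda$ typical or zero,
$$F_d(s'd,\lambda)-F_d(sd,\lambda)=\frac1d\sum_{sd<t\le s'd}\Big[\mathcal I(V_{t-1}^\lambda;\omega_t,V_{t-1})+\frac\delta2V_{t-1}^\lambda\Big]+E,\tag{15}$$
where $|E|\le\frac{2L}d\#\{t\in(sd,s'd]:V_{t-1}<\tau\}+o_{L^1}(1)$.

The hints contribute the second summand, by the argument for (14). The movement of the posterior mean within a round is negligible because $\sum_t\mathbb E\|m_t^\lambda-m_{t-1}^\lambda\|^2\le d$.

Let $\pi_t$ be the law of $Y_t$ given $(\mathcal G_t,U^\lambda)$. The feedback contributes $\log P(Y_t\mid z_t)-\log\pi_t(Y_t)$. Each logarithm, plus the entropy of the corresponding law, is a martingale difference of bounded variance in its own filtration. We may therefore replace the contribution by $H(\pi_t)-e(0,z_t)$. Rounds with $V_{t-1}<\tau$ are absorbed into $E$.

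On the other rounds we may treat $P$ as Lipschitz. To see this, mollify it at radius $r$. The change is bounded by a Lipschitz function lying between $\rho_r$ and $\rho_{3r}$. By Lemma 11 and regularity, the mean of this function at $z_t$ vanishes as $d\to\infty$ and then $r\downarrow0$. The same holds under the Gaussian law in Definition 3. Hence the $L^1$ changes in $P(\cdot\mid z_t)$, in $\pi_t$, in their entropies and in $\mathcal I$ all vanish.

Put $q=p_{V_{t-1}^\lambda}(y\mid\omega_t^\lambda)$ and $z_t'=X_tw'/\sqrt d$. Conditional independence of $w$ and $w'$ gives
$$\mathbb E[(\pi_t(y)-q)^2\mid\mathcal G_t]=\mathbb E[(P(y\mid z_t)-q)(P(y\mid z_t')-q)\mid\mathcal G_t].$$
The right side is zero under the Gaussian law of Lemma 11, so it is $o_P(1)$. Thus $H(\pi_t)$ may be replaced by $e(V_{t-1}^\lambda,\omega_t^\lambda)$.

It remains to average the bounded variables
$$\xi_t=\mathbf 1\{V_{t-1}\ge\tau\}\big[e(V_{t-1}^\lambda,\omega_t^\lambda)-e(0,z_t)-\mathcal I(V_{t-1}^\lambda;\omega_t,V_{t-1})\big].$$
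These are not martingale differences, because all rounds share $w$ and $U$. Apply Lemma 11 with $\Theta_r=\xi_r/(2L)$ for $r<t$. The bracket is bounded and equicontinuous as a test function, uniformly in $\omega_t$. By (11) and (12), its Gaussian mean given $(\Theta_r,V_{t-1}^\lambda)$ is $o_P(1)$. Hence
$$\max_{r<t}\big|\mathbb E[\xi_r\xi_t\mid\mathcal G_t]\big|=o_P(1).$$
It follows that $\mathbb E(\sum_t\xi_t)^2=o(d^2)$, which proves (15).

**Passing to the limit.** Define
$$K_{d,s}(v)=\frac{\delta(1+s)v}2+\frac1d\sum_{t\le sd}\mathcal I(v;\omega_t,V_{t-1}).$$
These functions are bounded, concave in $v$, and Lipschitz in $s$ up to $O(1/d)$. Along a subsequence, the following converge jointly in law:

- $K_{d,s}\to K_s$, locally uniformly for $v\in(0,1]$;
- $s\mapsto V_{sd}$ to a nonincreasing path $V(s)$, in $L^1$;
- for rational $s$ and for $s=\alpha$, the numbers $F_d(sd,0)$ and the functions $\lambda\mapsto V_{sd}^\lambda$, the latter to $V(s,\cdot)$ in $L^1_{\rm loc}$.

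By Skorokhod representation we may assume almost sure convergence. Choose $V(s,\cdot)$ right-continuous, and define $F(s,\lambda)$ through (14). By (15), $F$ extends to a Lipschitz function of $s$.

Let $T=\sup\{s\le\alpha:V(s)>0\}$. On a compact subinterval of $[0,T)$, choose $\tau$ below the values of $V$. The count in (15) is then $o(d)$. Proposition 4 supplies a modulus $\varpi$, and $K_{d,s}$ converges uniformly on $[0,1]$. By (12),
$$V_{s'd}^\lambda-o_P(1)\le V_t^\lambda\le V_{sd}^\lambda+o_P(1)$$
for typical $\lambda$ and $t\in(sd,s'd]$. Therefore (15) gives (13) for almost every $\lambda$. Right-continuity extends it to every $\lambda$.

Lemma 12 gives $F=G$ before $T$, and at $T$ by continuity. Taking the right derivative at $\lambda=0$ shows that $V(s,0)$ is the smallest minimizer of $A+K_s$ for rational $s<T$.

**Identifying the learner's error.** Take rational $s<s'$. For almost every $r\in(s,s')$, equation (12) gives $V(r)\ge V(s',0)$. Lemma 10(c) and (12) also give $\mathbb E|V_t-V_t^\lambda|\le C\lambda+o(1)$ for typical $t$. Together with $V_t^\lambda\le V_{sd}^\lambda+o_P(1)$, letting $\lambda\downarrow0$ yields $V(r)\le V(s,0)$.

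The smallest minimizer is monotone in time, hence continuous almost everywhere. Thus $V(r)$ minimizes $A+K_r$ for almost every $r<T$.

Suppose $T<\alpha$. For $s>T$, the function $F(s,\cdot)$ is constant, and so is $G(T,\cdot)$ by continuity. Thus zero minimizes $A+K_T$, with value $A(0)<\infty$. Later summands are nonnegative and vanish at zero, so zero remains an asymptotic minimizer.

In this case $P_0$ is discrete with entropy $\sup i=A(0)$ (Guo et al., 2005), which gives $F(\alpha,0)\le A(0)$. Conversely, $F(\alpha,0)\ge F(T,0)=A(0)$, because $\mathbb E\exp[-d\{F_d(t',0)-F_d(t,0)\}]\le1$ for $t'\ge t$. So $F(\alpha,0)$ is the limiting minimum in all cases.

The integrand in (3) is bounded, and $F_d(n,0)$ is uniformly integrable by (15). We have proved (3) and (4) with $\delta(1+t/d)v/2$ added to $\Psi_t$. This term is at most $\delta(1+\alpha)/2$. The convergence is uniform over policies for each $\delta$, so a diagonal choice $\delta_d\to0$ completes the proof. We take it slow enough to retain Lemma 10(b). □

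### B.6 Proof of Theorem 7

**Upper bound.** Continue a policy for $\eta d$ extra rounds, and supply a vanishing hint that it ignores. Project each pool onto $m_{t-1}/\|m_{t-1}\|$, using any unit vector if $m_{t-1}=0$. The resulting vectors $G_t$ are independent $\mathcal N(0,I_N)$.

Let $J_t$ be the selected indices. Along a subsequence, the path $V_{sd}$ and the empirical measure of $(t/d,G_t,J_t)$ converge jointly in law. The $(s,G)$ marginal of the limit is Lebesgue measure times the Gaussian law. Disintegration therefore gives $\nu_s\in\mathcal S_N$.

Let $T$ be the time at which the limiting path $V$ reaches zero. Since $\mathcal I$ is jointly continuous for $V>0$, the sums in (2) converge uniformly to the integrals in (5) for $s\le T$. Theorem 5 gives (5) before $T$. For almost every $s>T$, it gives approximate minimizers tending to zero. Thus $A(0)$ is at most the limiting minimum at $T$, plus $L(s-T)$. Letting $s\downarrow T$ proves (5) after $T$ as well.

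By Lemma 11, the expected cumulative reward converges to the mean of the integral in (6). Uniform integrability holds because $N$ is fixed. The expected final alignment is at most $\mathbb E\|m_t\|/\sqrt d$ for every $t\ge n$. Averaging this over the extra rounds gives
$$\limsup W_d(\alpha)\le W(\alpha+\eta)+C\eta.\tag{16}$$

**Lower bound.** Fix an admissible plan $(\tilde V,\tilde\nu)$ on $[0,\alpha-2\eta]$. Let $\tilde k_r$ be the integrand of (5). Spend $\eta d$ rounds simulating the hint by Proposition 2, then $\eta d$ further passive rounds.

Restart the clock. In each later round, draw a plan time $s$ uniformly from that round's interval of length $1/d$. With $m$ the current posterior mean, choose a unit vector $u$ such that
$$u^\top m/\sqrt d=a:=\min\big\{\sqrt{1-\tilde V(s)},\ \|m\|/\sqrt d\big\}.$$
Apply a selection rule generating $\tilde\nu_s$ to the pool's projections on $u$. Given the past and $s$,
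$$\omega_t\overset{\rm law}=a\,g+\sqrt{\|m\|^2/d-a^2}\,Z,\qquad g\sim\tilde\nu_s.\tag{17}$$

Take a subsequential limit $V$ of this policy's error. By the martingale law of large numbers, each term in (2) may be replaced by its conditional mean. If $V(s)\le\tilde V(s)$, then (11) and (17) show that this mean is $\tilde k_s(v)$ for $v\le V(s)$.

Likewise, the passive rounds contribute $\eta\,\mathcal I(v;0,1)$ for $v\le V(0+)$. By concavity and (1), this has slope at least $\frac\eta2\mathbb E\|\mathbb E[Z\mid Y]\|^2>0$. Lemma 13 therefore gives $V\le\tilde V$ almost everywhere.

By (17) and Lemma 11, the selected scores have limiting law $\sqrt{1-\tilde V(s)}\,g+\sqrt{\tilde V(s)}\,Z$. The policy earns the planned reward, and its normalized posterior mean has at least the planned final alignment. Hence
$$\liminf W_d(\alpha)\ge W(\alpha-2\eta)-C\eta.\tag{18}$$

Together, (16) and (18) show that $W(\alpha)+C'\alpha$ is nondecreasing for some $C'$. They also give convergence at every continuity point of $W$. When $\beta=0$, restricting plans gives $W(\alpha+\eta)\le W(\alpha)+C\eta$, so $W$ is continuous. □

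### B.7 Proof of Theorem 8

Again first fix $\delta$, with $\delta=0$ in the log-concave regime.

**Quantization.** Let $\mu_a$ be the law of $a+\varepsilon$, and let $\pi$ have density $e^{-|x|}/2$. For a finite partition $Q$ of $\mathbb R$ into intervals, put
$$\ell_Q(a)=\mathrm{KL}(\mu_a\|\pi)-\mathrm{KL}(Q\mu_a\|Q\pi).$$
This is the mean divergence within a cell. It is continuous, and $0\le\ell_Q(a)\le C+|a|$. Along refining partitions that generate the Borel sets, it decreases to zero. By Dini's theorem the convergence is locally uniform. Thus $\mathbb E\ell_Q(a)\to0$ uniformly over random $a$ with a given second-moment bound.

**Value feedback.** Reveal $S_t$ in two stages: first $Y_t=Q(S_t-\omega_t)$, then the rest. The first stage is a translate of a uniformly continuous finite channel. The proof of (15) applies to it without the cutoff $\tau$.

The second stage has conditional mutual information $I\le\mathbb E\ell_Q(z_t-\omega_t)$. By Pinsker's inequality, its log-likelihood ratio has mean absolute value at most $I+\sqrt{2I}$. Lemma 11 makes the time average arbitrarily small.

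The same information bound in Definition 3 gives
$$0\le j(v)-\mathcal I_Q(v;0,V)\le\mathbb E\ell_Q(\sqrt VZ),\qquad v\le V.$$
In particular, $j$ is continuous, concave and nondecreasing, with $j(0)=0$. Refining $Q$ proves (15) with $j$ in place of $\mathcal I$ and with $E=o_{L^1}(1)$.

The limit argument of Appendix B.5 now applies on all of $[0,\alpha]$. It shows that $V_{sd}$ converges, in mean and averaged over $s$, to the smallest minimizer of
$$A(v)+sj(v)+\delta(1+s)v/2.$$
As $\delta\downarrow0$, this minimizer tends to $V_\star(s)$.

**Recovering values from ranks.** Consider a rank policy, and let $\omega_r,V_r,\mathcal G_r,\mathcal D_r$ refer to its rank history. Fix $t=sd$ with $s>0$. We show that the empirical law of $S_1,\dots,S_t$ is within $o_P(1)$, in 1-Wasserstein distance, of the observable law
$$\hat\mu=\frac1t\sum_{r\le t}\operatorname{Law}_{Z,\varepsilon}\big(\omega_r+\sqrt{V_{r-1}}Z+\varepsilon\big).$$
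For large pools these laws spread over a growing range, so we need a local argument.

By Gaussian tails and Doob's inequality, $\max_r|\omega_r|=O_P(\sqrt{\log(Nd)})=o_P(\sqrt d)$. Fix $M>2$ and $\theta\in(0,1)$. Call round $r$ *active* at $u\in\theta\mathbb Z$ if $|\omega_r|\le\sqrt d$ and $|u-\omega_r|\le M$. Only $O(\sqrt d)$ grid points can be active, and each round is active at $O(1)$ of them.

For an active round, put
$$D_r(u)=\mathbf 1\{S_r\le u\}-\mathbb P_{Z,\varepsilon}\big(\omega_r+\sqrt{V_{r-1}}Z+\varepsilon\le u\big).$$
Let $E_r(u)$ be the sum of these terms through round $r$, and let $n_r(u)$ be their number. On an active round,
$$\frac{E_r^2}{n_r+1}-\frac{E_{r-1}^2}{n_{r-1}+1}\le2\Theta_uD_r+\frac1{n_r+1},\qquad\Theta_u=\frac{E_{r-1}}{n_{r-1}+2}\in[-1,1].$$

The noise distribution function is uniformly continuous. After averaging over $\varepsilon_r$, Lemma 11 gives $\max_u|\mathbb E[\Theta_uD_r(u)\mid\mathcal G_r]|=o_P(1)$ for typical $r$. Summing over rounds and grid points,
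$$\mathbb E\sum_u\frac{E_t(u)^2}{n_t(u)+1}\le o(d)+O(\sqrt d\log d)=o(d).$$
Since $\sum_u(n_t(u)+1)=O(d)$ over these grid points, Cauchy–Schwarz gives $\sum_u|E_t(u)|=o_P(d)$.

The Wasserstein distance is the $L^1$ distance between distribution functions. Restricting to the grid costs at most $2\theta$. On the event $\max_r|\omega_r|\le\sqrt d$, inactive terms cost $O(1/M)$ in expectation, by the second-moment bound in Lemma 11. Letting $M\to\infty$ and $\theta\to0$ proves the claim.

Assign to the $k$-th smallest observation the mean of the quantile function of $\hat\mu$ on $((k-1)/t,k/t]$. The resulting estimates use only the rank history and satisfy $t^{-1}\sum_r|\hat S_r-S_r|=o_P(1)$.

**Ranks lose $o(d)$ nats.** Put $Y_r=Q(S_r-\omega_r)$. Because the noise has a density, few observations lie near a cell boundary. The estimates therefore recover all but $o_P(d)$ of the $Y_r$. Fano's inequality gives $H(Y_{1:t}\mid\mathcal D_t)=o(d)$.

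Compare the true process with one that draws $Y_r$ from the same channel, and then draws $S_r-\omega_r$ from $\pi$ conditioned on that cell. Keep the same policy and the same functions $\omega_r$ of the rank history. In the modified process, $w$ and $S_{1:t}$ are independent given $(\mathcal D_t,Y_{1:t})$.

Conditional mutual information is at most the divergence from any law with this independence. The chain rule therefore gives
$$I(w;S_{1:t}\mid\mathcal D_t,Y_{1:t})\le\sum_{r\le t}\mathbb E\ell_Q(z_r-\omega_r).$$
Refining $Q$ proves $I(w;S_{1:t}\mid\mathcal D_t)=o(d)$.

Let bars denote posterior quantities given the values as well. The I-MMSE identity (Guo et al., 2005) gives
$$\frac12\int_0^\lambda\mathbb E\operatorname{tr}(C_t^u-\bar C_t^u)\,du=I(U^\lambda;S_{1:t}\mid\mathcal D_t)\le I(w;S_{1:t}\mid\mathcal D_t)=o(d).$$
Average over $t$, divide by $\lambda$, and let $\lambda\downarrow0$ using Lemma 10(c). Then $\mathbb E\|m_t-\bar m_t\|^2=o(d)$ for typical $t$. A rank policy is also a value policy, so the value result applies to $\bar m_t$. This proves (7) for ranks, after a diagonal choice of $\delta_d$.

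**Regret.** The expected regret in round $t$ is at least
$$\kappa_N\,\big(\mathbb E\|w\|-\mathbb E\|m_{t-1}\|\big)/\sqrt d,$$
with equality for greedy selection. Now (7) gives (8).

In the general regime, the lower bound covers policies that ignore the hint. For attainment, apply Proposition 2 to comparisons within consecutive pairs of passive rounds, which form an informative channel. Regret divided by $\kappa_Nd$ has bounded second moment, so the total-variation error is negligible. Finally, let the passive fraction tend to zero. □

### B.8 Proof of Theorem 9

The channel is regular and log-concave. With $\bar\omega=(\omega_1-\omega_2)/\sqrt2$, equation (1) becomes
$$\partial_v\mathcal I(v;\omega,V)=\frac1{2(v+\sigma^2)}\,\mathbb Ef\Big(\frac{\bar\omega+\sqrt{V-v}\,Z}{\sqrt{v+\sigma^2}}\Big).\tag{19}$$

Write $f(u)=H_0(u)H_0(-u)$, where $H_0(u)=\varphi(u)/\Phi(-u)$. We have $(\log H_0)''(u)=-\operatorname{Var}(Z\mid Z>u)<0$. Thus $f$ is even and decreasing in $|u|$. It follows that (19) is largest at $\bar\omega=0$, and that there it is nonincreasing in $V$. By concavity in $v$, its value at $\bar\omega=0$ is at least $1/\{\pi(1+\sigma^2)\}$ for $v<V$.

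**Optimality.** Since $A(0)=\infty$, Theorem 5 keeps all limiting errors bounded away from zero. Under greedy selection $\bar\omega_t=o_P(1)$, because the top spacing of $N$ Gaussians vanishes. Every limiting greedy path therefore satisfies, for almost every $s$,
$$V(s)\in\arg\min_v\Big\{A(v)+\int_0^s\mathcal I(v;0,V(r))\,dr\Big\}.\tag{20}$$

Let $(\tilde V,\tilde K)$ be a limiting path and potential of any policy. The properties of (19) verify Lemma 13 for $V(\eta+\cdot)$ and $\tilde V$, with $c=\eta/\{\pi(1+\sigma^2)\}$. Letting $\eta\downarrow0$ gives $V\le\tilde V$ almost everywhere. Applying this to two solutions of (20) shows that the greedy limit is a single deterministic path $V_\circ$.

Given $\mathcal G_t$, the covariance of $m_t$ has rank at most one and is dominated by $C_{t-1}\preceq I$. Hence $0\le\mathbb EV_{t-1}-\mathbb EV_t\le1/d$. So $V_\circ$ has a Lipschitz version, and the limits hold at every $\alpha$.

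The regret claim follows as in Appendix B.7. The best selected score differs from the best predicted score in the batch by $O(1)$ on average, by Lemma 11, while $\kappa_N\to\infty$.

**The equation.** For $\alpha>0$ we have $V_\circ(\alpha)<1$, since otherwise the potential in (20) would have positive left derivative at its minimizer. The potential is a smooth function plus a concave one, so its left derivative vanishes at an interior minimum. Substituting $A'(v)=-(1-v)/(2v)$ and (19) gives (9).

**The noiseless bound.** Let $\sigma=0$. The lower bound in (10) is the Gaussian rate–distortion bound for $n$ bits. By Lemma 11, typical greedy duels are asymptotically unbiased given the past. Thus $I(w;\mathcal D_n)/d\to\alpha\log2$.

Put $v=V_\circ(\alpha)$ and $u_s=Z\sqrt{V_\circ(s)/v-1}$, and let $H_2$ be the binary entropy. Equations (4) and (9) give
$$\alpha\log2=\frac{v-1-\log v}2+\int_0^\alpha\mathbb EH_2(\Phi(u_s))\,ds,\qquad\int_0^\alpha\mathbb Ef(u_s)\,ds=1-v.$$
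The ratio $H_2(\Phi(u))/f(u)$ is continuous and tends to $1/2$ as $|u|\to\infty$. It is therefore bounded by an absolute constant $c_0$. Hence $\log v\le-\alpha\log4+2c_0$, which proves (10). □

## C LIMITATION

The results concern single-index objectives and fresh isotropic Gaussian pools. They do not cover trust regions, freely optimized queries or neural training. The prior and noise law are assumed known, although the link is not. The policies use exact posterior means, and we prove no running-time bounds.

Theorem 5 is a self-consistency condition. We prove that it determines the optimal value, but not that every choice of controls $\nu_s$ yields a unique learning curve. Outside the log-concave regime, statements about the posterior error of an arbitrary policy include the vanishing hint. Theorem 8 requires a noise density, so it does not cover exactly noiseless cumulative ranks.
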